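# Exact memory thresholds for one-pass prediction in Gaussian linear models with arbitrary predictor covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Gaussian linear models with $d$ predictors and $n$ observations, Dicker (2013) showed that equivariant prediction is trivial if $d>n$, and that a James-Stein estimator is asymptotically the best equivariant estimator if $d/n\to\rho\in(0,1)$. That estimator can be computed in one pass while storing about $d^2/2$ real numbers. We determine how far the storage can be reduced. Our results cover deterministic one-pass estimators, equivariant or not, whose updates are definable in an o-minimal structure; this allows arithmetic, comparisons, matrix factorizations and exponentials. Predictive risk is maximized over all predictor covariances, under a given bound on the signal-to-noise ratio. With fewer than $\lfloor d^2/4\rfloor$ stored numbers, no such estimator improves on the null estimator, whatever the sample size. This threshold is exact for $d\ge5$ and $n\ge d+2$. For large $d$, a further $3d$ numbers bring the risk within a factor 8 of the James-Stein risk. If $d/n\to\rho\in(0,1)$ and the storage is $\{\mu+o(1)\}d^2$, then the James-Stein risk is asymptotically attainable if and only if $\mu\ge1/2$. The main tool is a Hunt-Stein theorem that respects a memory constraint.

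**AMS subject classifications:** Primary 62C20; secondary 62J07, 68W27.

**Keywords and phrases:** Equivariance, James-Stein estimator, minimax lower bound, o-minimality, streaming data.

## 1. Introduction

Suppose that pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^d$ arrive one at a time from the linear model

$$y_i=\mathbf x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\mathbf x_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent. Nothing is known about the positive definite matrix $\Sigma$, and the aim is to predict a new outcome. We write $\mathbf y$ for the vector of outcomes and $X$ for the $n\times d$ matrix of predictors.

Dicker (2013) studied estimators whose predictions do not depend on the basis in which the predictors are recorded. His Theorem 1(c) says that every such estimator vanishes when $d>n$. His Corollary 1 says that a James-Stein multiple of $\hat\beta_{ols}=(X^TX)^{-1}X^T\mathbf y$ is asymptotically optimal among them when $d/n\to\rho\in(0,1)$. To compute it from a stream, one stores $X^TX$ and $X^T\mathbf y$, which is $d(d+3)/2$ numbers. If $\Sigma$ were known, $d$ numbers would suffice for non-trivial prediction. We ask how much of the quadratic storage is forced by equivariance, and whether giving up equivariance saves any of it.

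We count the real numbers carried from one observation to the next. Updates are deterministic and must satisfy a tameness condition, stated in Section 2, that prevents several numbers from being encoded exactly in one. There are three results.

The first is an impossibility result. Theorem 1 shows that an equivariant estimator storing fewer than $\lfloor d^2/4\rfloor$ numbers is zero, however large $n$ is. Without equivariance, its worst-case risk is still at least that of the null estimator. If $d\ge5$ and $n\ge d+2$, both conclusions fail at exactly $\lfloor d^2/4\rfloor$ numbers.

The second is a construction. Theorem 2 gives equivariant estimators that interpolate some observations and fit the others by least squares. For large $d$ and any $n\ge d+2$, they come within a factor 8 of the James-Stein risk using $\lfloor d^2/4\rfloor+3d$ numbers.

The third identifies another threshold. Theorem 3 shows that when $d/n\to\rho\in(0,1)$, storing only $(1/2-\varepsilon)d^2$ numbers raises the limiting worst-case risk by at least a constant multiple of $\varepsilon$. Thus the storage of the James-Stein estimator is optimal to first order.

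The closest earlier lower bounds count bits (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026) or concern exact computation of a prescribed estimator (Alvarez, 2026). To our knowledge, neither of the two statistical thresholds has been identified before.

Section 2 describes the setting. Section 3 treats the first threshold, and Section 4 gives the construction and the second threshold. Earlier work is compared in Section 5, and the assumptions are discussed in Section 6. All proofs are in the Appendices.

## 2. Notation, definitions, and the memory model

Let $V=(\beta,\Sigma,\sigma^2)$. For estimators $b,b'$, define

$$D_V(b,b')=\sigma^{-2}E_V\{(b-b')^T\Sigma(b-b')\},\qquad R_V(b)=D_V(b,\beta).$$

Thus $R_V$ is the predictive risk. Fix $\eta>0$. Let $\Theta(\eta^2)$ be the set of all $V$ with $\beta^T\Sigma\beta/\sigma^2\le\eta^2$, and let $\Theta_=(\eta^2)$ be the subset on which equality holds. Put

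$$\mathcal R(\eta^2,a)=\frac{\eta^2a}{\eta^2+a},\qquad a_{d,n}=\frac d{n-d-1},\qquad a_\rho=\frac\rho{1-\rho}.$$

If $b$ is unbiased with constant risk $a$, then $\eta^2b/(\eta^2+a)$ has maximum risk $\mathcal R(\eta^2,a)$ on $\Theta(\eta^2)$. For $n\ge d+2$, the choice $b=\hat\beta_{ols}$ gives Dicker's oracle James-Stein estimator, with $a=a_{d,n}$. The null estimator has maximum risk $\eta^2$.

A matrix $A\in GL(d)$ acts on any list $z$ of observations by $\mathbf x_i\mapsto A\mathbf x_i$. For an $\mathbb R^d$-valued function $b$ of such a list, set

$$b^A(z)=A^Tb(Az).$$

Then $(b^A)^B=b^{AB}$. Also $R_V(b^A)=R_{V'}(b)$, where $V'=(A^{-T}\beta,A\Sigma A^T,\sigma^2)$ has the same signal-to-noise ratio as $V$. An estimator is *linearly equivariant* if $b^A=b$ for all $A$. Following Dicker, it is *LiSc* if it is also unchanged when all the data are multiplied by a positive scalar. We extend both terms to estimators that agree almost everywhere (a.e.) with one of these.

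With arbitrary measurable updates, one real number could hold the whole sample by interleaving digits. To exclude this, fix any o-minimal expansion of the real field, and call its sets and maps *definable*. The semialgebraic sets are one example. Another is obtained by adjoining the exponential function (Wilkie, 1996).

**Definition 1.** Let $m\ge1$. An estimator $\hat\beta$ has *memory $m$* if there are definable maps $T_1,\dots,T_{n+1}$ such that

$$s_0=0,\qquad s_t=T_t(s_{t-1},y_t,\mathbf x_t)\in\mathbb R^m\quad(1\le t\le n),\qquad\hat\beta=T_{n+1}(s_n).$$

The corresponding minimax risk is

$$r_m(\eta^2)=\inf_{\hat\beta\text{ with memory }m}\ \sup_{V\in\Theta(\eta^2)}R_V(\hat\beta).$$

The maps may be discontinuous and may depend on $d,n,\eta$. There is no limit on their complexity or on the workspace used within an update.

We use the following standard facts (van den Dries, 1998, Chapters 3, 4, 6 and 7). All sets and maps in the list are definable.

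* Sets are Borel. A subset of $\mathbb R^p$ is null if and only if it has empty interior, or equivalently dimension less than $p$. Hence "a.e." is a definable condition.
* A map on an open set is $C^1$ off a closed null set. A function of one variable has one-sided limits in $[-\infty,\infty]$.
* Injections preserve dimension, dimension is additive along fibers, and $\dim(\bar Y\setminus Y)<\dim Y$ for $Y\ne\emptyset$.
* A set of dimension at most $m$ admits a definable injection into $\mathbb R^m$. A set of larger dimension contains a homeomorphic copy of the $m$-sphere.
* Representatives of an equivalence relation can be chosen definably.

## 3. Equivariance and the first threshold

The Hunt-Stein theorem (see Bondar and Milnes, 1981) produces an equivariant estimator by averaging. An average of many estimators with memory $m$ may need much more memory, so we use pointwise limits instead. These preserve the following consequence of Definition 1.

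Let $Z_t=(\mathbb R^{d+1})^t$. Split the sample into a past $z\in Z_t$ and a future $f\in Z_{n-t}$, and write $b_z(f)=b(z,f)$. Two pasts are *equivalent*, written $z\sim z'$, if $b_z=b_{z'}$ a.e. For $t=n$ this means $b(z)=b(z')$.

**Definition 2.** A definable estimator $b$ has *width at most $m$* if, for each $1\le t\le n$, there are a definable map $s:Z_t\to\mathbb R^m$ and a definable null set $\mathcal B_t\subset Z_t$ such that $s(z)=s(z')$ implies $z\sim z'$ whenever $z,z'\notin\mathcal B_t$.

An estimator with memory $m$ has width at most $m$. Let $\mathcal U$ be the group of lower triangular $d\times d$ matrices with unit diagonal.

**Proposition 1.** *Let $\Theta$ be $\Theta(\eta^2)$ or $\Theta_=(\eta^2)$. Suppose that $\hat\beta$ has memory $m$ and $\sup_\Theta R_V(\hat\beta)<\infty$. Then there is a definable estimator $b$ of width at most $m$ such that $b^A=b$ for all $A\in\mathcal U$ and $\sup_\Theta R_V(b)\le\sup_\Theta R_V(\hat\beta)$.*

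Both lower bounds come from studying the elements of $\mathcal U$ that can be applied to the past alone without changing the estimate.

**Theorem 1.**

*(a) If $m<\lfloor d^2/4\rfloor$, then for every $n$ and every estimator $\hat\beta$ with memory $m$,*

$$\sup_{V\in\Theta_=(\eta^2)}R_V(\hat\beta)\ge\eta^2.$$

*In particular, $r_m(\eta^2)=\eta^2$.*

*(b) If $m<\lfloor d^2/4\rfloor$, then for every $n$, a linearly equivariant estimator with memory $m$ is zero a.e.*

*(c) If $d\ge5$ and $n\ge d+2$, then there is an LiSc estimator with memory $\lfloor d^2/4\rfloor$ whose maximum risk on $\Theta(\eta^2)$ is at most*

$$\eta^2-\frac{\eta^4}{d^2(1+\eta^2)}.$$

The idea behind (a) is as follows. An equivariant estimator that uses the last predictor must eventually notice the addition of any linear combination of the other predictors to it. The directions that it notices form a subspace, whose dimension grows by at most one per observation. We show that when this dimension first reaches $k$, the subspace is in general position, whatever was discarded earlier. Recording the subspace and a point in it takes $k(d-k)$ numbers, which is largest at $k=\lfloor d/2\rfloor$.

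## 4. James-Stein estimators with reduced memory

### 4.1. Partially interpolating estimators

Fix integers $0\le k\le d-2$ and $J\ge1$ such that $\ell=\lfloor n/J\rfloor\ge d+2$. Divide the first $J\ell$ observations into $J$ consecutive blocks. In each block, minimize the residual sum of squares subject to fitting the first $k$ observations exactly. Let $\bar\beta_{k,J}$ be the average of the $J$ minimizers.

**Theorem 2.** *The estimator $\bar\beta_{k,J}$ is LiSc and unbiased. It has memory at most $\max\{d^2/4,(d^2-k^2)/2\}+3d$ and constant risk*

$$a(k,J)=\frac1J\left\{\frac k{d-k-1}+\frac{(d-1)(d-k)}{(d-k-1)(\ell-d-1)}\right\}.\tag{2}$$

*Hence $\eta^2\bar\beta_{k,J}/\{\eta^2+a(k,J)\}$ has maximum risk $\mathcal R\{\eta^2,a(k,J)\}$ on $\Theta(\eta^2)$.*

The oracle James-Stein estimator is the case $k=0$, $J=1$.

**Corollary 1.**

*(a) There is an absolute constant $d_0$ such that, if $d\ge d_0$, $n\ge d+2$ and $m\ge\lfloor d^2/4\rfloor+3d$, then*

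$$r_m(\eta^2)\le\mathcal R(\eta^2,8a_{d,n})\le8\,\mathcal R(\eta^2,a_{d,n}).$$

*(b) Suppose that $d\to\infty$, $d/n\to\rho\in(0,1)$ and $m/d^2\to\mu>1/4$. With $\kappa=\sqrt{(1-2\mu)_+}$,*

$$\limsup r_m(\eta^2)\le\mathcal R\Big(\eta^2,\ a_\rho+\frac\kappa{1-\kappa}\Big).$$

For fixed $d\ge d_0$ and $n\to\infty$, the minimax risk therefore falls from $\eta^2$ to zero across a window of $3d+1$ stored numbers.

### 4.2. The second threshold

**Theorem 3.** *For $\eta>0$ and $\rho\in(0,1)$, there is a constant $c=c(\eta,\rho)>0$ with the following properties. Suppose that $d\to\infty$, $d/n\to\rho$ and $m/d^2\to\mu\in[0,\infty)$.*

*(a) The minimax risk satisfies*

$$\liminf r_m(\eta^2)\ge\mathcal R(\eta^2,a_\rho)+c\,(1/2-\mu)_+.\tag{3}$$

*(b) For any sequence of LiSc estimators $\hat\beta$ with memory $m$, and any sequence $V\in\Theta_=(\eta^2)$, the right side of (3) is also a lower bound for $\liminf R_V(\hat\beta)$.*

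Part (b) applies, for example, when $\Sigma=I$. Combining part (a) with Corollary 1(b) gives the threshold.

**Corollary 2.** *Under the conditions of Theorem 3, $r_m(\eta^2)\to\mathcal R(\eta^2,a_\rho)$ if and only if $\mu\ge1/2$.*

Table 1. *The minimax risk when $d\to\infty$ and $d/n\to\rho\in(0,1)$.*

| Memory | Behavior of $r_m(\eta^2)$ |
|---|---|
| $m<\lfloor d^2/4\rfloor$ | equal to $\eta^2$ |
| $m/d^2\to\mu\in(1/4,1/2)$ | limit points strictly between $\mathcal R(\eta^2,a_\rho)$ and $\eta^2$ |
| $m/d^2\to\mu\ge1/2$ | converges to $\mathcal R(\eta^2,a_\rho)$ |

## 5. Comparative analysis

### 5.1. Known predictor covariance

If $\Sigma$ is known, then $n^{-1}\Sigma^{-1}X^T\mathbf y$ has memory $d$. It is unbiased, with risk at most $\{d+(d+1)\eta^2\}/n$ when the signal-to-noise ratio is at most $\eta^2$. A multiple of it has maximum risk below $\eta^2$ for every $n\ge1$. The quadratic threshold in Theorem 1 is therefore due to the unknown covariance.

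### 5.2. Memory measured in bits

Raz (2016) proved that learning parities requires quadratic memory or exponentially many observations. Our proof of Theorem 1 borrows his idea of stopping when the learner's knowledge first reaches a given dimension. Dagan et al. (2019) proved $\Omega(d^2)$-bit lower bounds for approximately solving $d$ real equations in one pass, by packing a Grassmannian. Their bounds concern the fit to a given data set, whereas Theorem 1 must allow arbitrarily many fresh observations.

For isotropic Gaussian predictors and very small noise, Sharan et al. (2019) showed that $d^2/4$ bits force $\Omega\{d\log\log(1/\varepsilon)\}$ observations for suitably small error $\varepsilon$. OpenAI (2026) obtained $\Omega\{d\log(1/\varepsilon)\}$ for $O(d^2)$ bits in the noiseless model. These results are quantitative in the accuracy, but they do not locate an exact memory threshold. The memory models differ, and our theorems do not imply theirs.

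### 5.3. Memory measured in real numbers

Dimension counts for exact computation with real messages go back to Abelson (1980). Alvarez (2026) showed that a continuous summary supporting exact updates of ridge regression cannot be smaller than the state of recursive least squares. Theorem 3 prescribes no estimator and tolerates a fixed amount of excess risk.

It is classical that a linear system can be solved in about a quarter of the usual storage (Wassyng, 1982), and our constructions use this saving. Theorem 1 shows that the same quarter is needed for any worst-case improvement on the null estimator.

## 6. Discussion

### 6.1. Assumptions

Definability excludes the floor function and periodic functions on unbounded domains. For estimators that are not equivariant, the lower bounds also use the absence of any bound on the condition number of $\Sigma$. The proofs do not say how ill-conditioned an unfavorable $\Sigma$ must be. This second qualification does not apply to Theorems 1(b) and 3(b).

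Between the thresholds, we have not found the exact limiting risk. At $\mu=1/2-\varepsilon$, the excess over the James-Stein risk is at least of order $\varepsilon$ and at most of order $\sqrt\varepsilon$.

### 6.2. Practical implications

Stochastic gradient descent, diagonal preconditioning, limited-memory quasi-Newton methods and deterministic low-rank sketches all fit Definition 1. If their total storage is less than that of about $d/4$ predictor vectors, no choice of definable update rules gives a non-trivial guarantee over all $\Sigma$. Such guarantees require information about $\Sigma$, further structure in $\beta$, or more passes through the data.

## Appendix A

*Proof of Proposition 1.* List the positions $(i,j)$, $i>j$, in order of non-increasing $i-j$. The matrices in $\mathcal U$ whose off-diagonal entries are confined to the first $l$ positions form a normal subgroup $\mathcal U_l$. Let $M=\sup_\Theta R_V(\hat\beta)$. Suppose inductively that $b$ is definable, has width at most $m$ and maximum risk at most $M$, and satisfies $b^A=b$ a.e. for each $A\in\mathcal U_{l-1}$. The induction starts with $b=\hat\beta$.

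Let $(i,j)$ be the $l$-th position and $A_\tau=I+\tau e_ie_j^T$. Each $b^{A_\tau}$ has maximum risk at most $M$, and by normality it is a.e. equivariant under $\mathcal U_{l-1}$. Its coordinates have pointwise limits in $[-\infty,\infty]$ as $\tau\to\infty$. By Fatou's lemma the limit is finite a.e. and has maximum risk at most $M$. Call it $b_\infty$, setting it to zero where it is not finite. It is definable. Since $A_\tau A_{\tau'}=A_{\tau+\tau'}$, it is a.e. equivariant under each element of $\mathcal U_l$.

To bound its width we use the Borsuk-Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989). Fix $t$, and take $s,\mathcal B_t$ for $b$ from Definition 2. Let $Y\subset Z_t\times(0,1)$ consist of the points $(z,\delta)$ at which $A_{1/\delta}z\in\mathcal B_t$ or at which $(z,\delta)\mapsto s(A_{1/\delta}z)$ is discontinuous. Then $\dim Y\le\dim Z_t$, so $\mathcal B'=\{z:(z,0)\in\bar Y\}$ is null.

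Apply Lemma B1 to the coordinates of $b^{A_{1/\delta}}$, composed with $x\mapsto x/(1+|x|)$. Together with Fubini's theorem, it gives a definable null set $\mathcal B''$ such that, for $z\notin\mathcal B''$ and almost every $f$,

$$b^{A_{1/\delta}}(z',f)\to b_\infty(z,f)\quad\text{as }(z',\delta)\to(z,0).\tag{4}$$

Choose definable representatives for the equivalence relation of $b_\infty$ on $Z_t\setminus(\mathcal B'\cup\mathcal B'')$. It suffices to show that the set of representatives has dimension at most $m$, since it then injects definably into $\mathbb R^m$.

Otherwise it contains a copy $K$ of the $m$-sphere. By compactness, $K\times(0,\delta_0)$ misses $Y$ for some $\delta_0>0$. For each large integer $\tau$, the Borsuk-Ulam theorem gives antipodal points $z_\tau,z'_\tau\in K$ with $s(A_\tau z_\tau)=s(A_\tau z'_\tau)$. Hence $b^{A_\tau}(z_\tau,f)=b^{A_\tau}(z'_\tau,f)$ for almost every $f$. Along a subsequence the points converge to an antipodal pair $z\ne z'$. By (4), $z$ and $z'$ are equivalent for $b_\infty$, a contradiction.

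This completes the induction. Lemma B2 makes the final estimator exactly equivariant under $\mathcal U$. Changing an estimator on a definable null set affects neither its risk nor its width. □

*Proof of Theorem 1.* We first prove the following claim.

> If $b$ is definable, is equivariant under $\mathcal U$, and has width at most $m<\lfloor d^2/4\rfloor$, then its last coordinate $b_d$ is zero a.e.

Put $p=d-1$ and $k=\lfloor d/2\rfloor$. Write each predictor as $(u,v)\in\mathbb R^p\times\mathbb R$. For $\phi\in\mathbb R^p$, let $A_\phi\in\mathcal U$ be the shear $(u,v)\mapsto(u,v+\phi^Tu)$.

*Step 1: a sequence of subspaces.* Equivariance gives $b_{Az}=(b_z)^{A^{-1}}$ for $A\in\mathcal U$, so $\mathcal U$ preserves $\sim$. For $z\in Z_t$, let

$$H_t(z)=\{\phi:A_\phi z\sim z\}=\{\phi:(b_z)^{A_\phi}=b_z\text{ a.e.}\}.$$

This is a definable subgroup of $\mathbb R^p$. The only definable subgroups of a line are $\{0\}$ and the line, so $H_t(z)$ is a linear subspace. Let $N_t(z)=H_t(z)^\perp$. It depends only on the class of $z$, and $N_t(A_\phi z)=N_t(z)$ because shears commute.

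Equivariance gives $N_0=\{0\}$. Since $A_\phi^Tb=b+b_d\,(\phi,0)$, we have $N_n(z)=\mathbb R^p$ whenever $b_d(z)\ne0$. Moreover, for each $z$ and almost every next observation $w=(y,u,v)$,

$$N_{t+1}(z,w)\subset N_t(z)+\mathbb Ru.\tag{5}$$

To see this, use the version $(b_z)^*$ from Lemma B2, which is exactly equivariant under every $A_\phi$ with $\phi\in H_t(z)$. For almost every $w$, its section at $w$ equals $b_{(z,w)}$ a.e. If $\phi\in H_t(z)$ and $\phi^Tu=0$, then $A_\phi w=w$, and so $\phi\in H_{t+1}(z,w)$. Taking orthogonal complements gives (5).

*Step 2: general position.* Choose open definable sets $O_t\subset Z_t\setminus\mathcal B_t$ of full measure, with $O_0=Z_0$, having two properties. The orthogonal projection onto $N_t$ is $C^1$ on $O_t$. Every $(z,w)\in O_{t+1}$ has $z\in O_t$ and satisfies (5).

Suppose that $z\in O_t$ and $j=\dim N_t(z)\le k$. Near $z$, choose a $C^1$ matrix $M(\cdot)$ whose $j$ columns form a basis of $N_t(\cdot)$. Define

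$$\Psi_t(z',U,C)=[M(z'),U]\,C,\qquad U\in\mathbb R^{p\times(k-j)},\ C\in\mathbb R^{k\times k}.$$

Call $z$ *free* if the derivative of $\Psi_t$ at $(z,U,C)$ maps onto $\mathbb R^{p\times k}$ for some $(U,C)$. This does not depend on $M$, since a change of basis can be absorbed into $C$. The free points form an open set. The minors of the derivative are polynomials in $(U,C)$, so at a free point the derivative is onto for almost every $(U,C)$. The empty past is free, as is seen by taking $C=I$.

Let $z$ be free with $j<k$. For almost every $w=(y,u,v)$, we have $u\notin N_t(z)$, and the map

$$\Phi(z',w',U',C)=[M(z'),u',U']\,C$$

has a surjective derivative at $(z,w,U',C)$ for some $(U',C)$. Suppose also that $(z,w)\in O_{t+1}$. By (5), near this point we can write $[M(z'),u']=[M',M'']G$, where all factors are $C^1$, $G$ is invertible, and $M'$ is a basis of $N_{t+1}$. Then

$$\Phi(z',w',U',C)=\Psi_{t+1}\big\{(z',w'),\,[M'',U'],\,\mathrm{diag}(G,I)C\big\}.$$

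By the chain rule, $(z,w)$ is free. It follows by induction that, almost surely, the past is free up to and including the first time at which $\dim N_t=k$.

*Step 3: counting dimensions.* Suppose that $b_d\ne0$ on a set of positive measure. On that set $\dim N_t$ goes from $0$ to $p\ge k$, and by (5) it almost surely rises by at most one per step. So for some $t$ there is a free $z\in O_t$ with $\dim N_t(z)=k$. Take $C$ invertible in the definition of freeness. The implicit function theorem shows that $N_t(O_t)$ contains an open subset of the Grassmannian of $k$-planes in $\mathbb R^p$.

By definable choice, there is a set $P\subset O_t$ of dimension $k(p-k)$ on which $N_t$ is injective and $k$-dimensional. Since $O_t$ is open, the set

$$\{(z,\phi):z\in P,\ \phi\in N_t(z),\ A_\phi z\in O_t\}$$

has dimension $k(p-k)+k=\lfloor d^2/4\rfloor$. The map $(z,\phi)\mapsto s(A_\phi z)\in\mathbb R^m$ is injective on it. Indeed, $A_\phi z\sim A_{\phi'}z'$ implies $N_t(z)=N_t(z')$, so $z=z'$. It then implies $\phi-\phi'\in H_t(z)\cap N_t(z)=\{0\}$. Thus $m\ge\lfloor d^2/4\rfloor$, which proves the claim.

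For part (a), we may assume that the maximum risk is finite. Take $b$ from Proposition 1. By the claim, $R_V(b)\ge\eta^2$ at $V=(\eta e_d,I,1)$.

For part (b), apply the claim to the version $\hat\beta^*$ from Lemma B2. Equivariance under permutations extends the conclusion to every coordinate.

For part (c), after $j\le d-1$ observations store the span of $\mathbf x_1,\dots,\mathbf x_j$ in reduced row echelon form. Almost surely this takes $j(d-j)$ numbers. At $j=d-1$ it determines a normal vector $\nu$. Two further running sums then give

$$b=\nu\,\frac{\sum_{i=d}^n(\nu^T\mathbf x_i)y_i}{\sum_{i=d}^n(\nu^T\mathbf x_i)^2}.$$

The memory is $\max\{\lfloor d^2/4\rfloor,d+1\}=\lfloor d^2/4\rfloor$. The scaling of $\nu$ is immaterial and $b$ is LiSc, so we may take $\Sigma=I$, $\sigma=1$, and $\nu$ uniform on the unit sphere.

Let $h=\|\beta\|$. Given $\nu$, the ratio above has mean $\nu^T\beta$ and variance $\{1+h^2-(\nu^T\beta)^2\}/(n-d-1)$. Hence $E\beta^Tb=h^2/d$ and $E\|b\|^2\le1+h^2$, so

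$$R_V(\theta b)\le h^2-2\theta h^2/d+\theta^2(1+h^2).$$

The right side increases with $h^2$. Taking $h=\eta$ and $\theta=\eta^2/\{d(1+\eta^2)\}$ proves (c). □

*Proof of Theorem 2.* Each block fit is defined through residuals, so it is LiSc. After $j\le k$ observations in a block, store the $j$ equations in reduced row echelon form, using $j(d+1-j)\le(d+1)^2/4$ numbers. Once $j=k$, substitute these equations into each new observation and accumulate the normal equations for the remaining $d-k$ coefficients. The storage is then

$$k(d+1-k)+\frac{(d-k)(d-k+3)}2=\frac{d^2-k^2}2+\frac{3d-k}2.$$

The sum of the completed block fits takes $d$ more numbers. This gives the memory bound.

For the risk, take $\Sigma=I$ and $\sigma=1$. Let $X_0$ and $\epsilon_0$ hold the first $k$ predictors and errors in a block. The error of the fit is an orthogonal sum $e'+e''$, where $e'=X_0^T(X_0X_0^T)^{-1}\epsilon_0$ and $e''\in\ker X_0$. The inverse Wishart mean gives $E\|e'\|^2=k/(d-k-1)$.

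Given $(X_0,\epsilon_0)$, the vector $e''$ comes from regressing $\epsilon_i-\mathbf x_i^Te'$ on the projection of $\mathbf x_i$ onto $\ker X_0$, over $\ell-k$ observations. These responses are independent of the projections and have variance $1+\|e'\|^2$. Hence

$$E\|e''\|^2=(1+E\|e'\|^2)\,\frac{d-k}{\ell-d-1}.$$

The error is odd in the noise, so it has mean zero. Averaging $J$ independent blocks gives (2). □

*Proof of Corollary 1.* For (a), take $k=\lceil d/\sqrt2\rceil$, so that $k/(d-k-1)\to1+\sqrt2$ as $d\to\infty$. If $n\le3d$, take $J=1$. Then $a(k,1)/a_{d,n}\le2(1+\sqrt2)+1+o(1)$.

If $n>3d$, take $J=\lceil n/(2d)\rceil$. Then $\lambda=n/(Jd)\in[4/3,2]$, and uniformly in $n$,

$$\frac{a(k,J)}{a_{d,n}}\le\lambda\Big(1+\sqrt2+\frac1{\lambda-1}\Big)+o(1).$$

The main term is convex in $\lambda$ and is below $7.3$ at both endpoints.

For (b), take $J=1$ and the least $k\ge0$ with $(d^2-k^2)/2+3d\le m$. Then $k/d\to\kappa$, and (2) tends to $a_\rho+\kappa/(1-\kappa)$. □

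*Proof of Theorem 3.* Choose estimators with memory $m$ and maximum risk $r_m(\eta^2)+o(1)$, and let $b$ be the estimators supplied by Proposition 1. Fix $0<h<\eta$ and $\theta=h^2/(h^2+a_\rho)$. Lemma B4, applied to $b/\theta$, gives

$$\liminf\inf_{V\in\Theta(\eta^2)}D_V(b,\theta\hat\beta_{ols})\ge c_1\theta^2(1/2-\mu)_+.$$

Insert this in Lemma B3 and let $h\uparrow\eta$. This proves (a).

For (b), let $r(\eta^2)$ be the infimum of $R_V$ over all LiSc estimators. By Corollary 1 of Dicker (2013), $r(\eta^2)\to\mathcal R(\eta^2,a_\rho)$. With $\theta=\eta^2/(\eta^2+a_\rho)$, the risk of $\theta\hat\beta_{ols}$ has the same limit. The average of two LiSc estimators is LiSc, so the parallelogram law gives

$$R_V(\hat\beta)+R_V(\theta\hat\beta_{ols})\ge2r(\eta^2)+\tfrac12D_V(\hat\beta,\theta\hat\beta_{ols}).$$

Now apply Lemma B4 to $\hat\beta^*/\theta$, and let $c$ be the smaller of the constants obtained in the two parts. □

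## Appendix B

**Lemma B1.** *Let $g:\mathbb R^p\times(0,1)\to[-1,1]$ be definable. For all $x$ outside a definable null set, $g(x',\delta)$ has a limit as $(x',\delta)\to(x,0)$.*

*Proof.* The discontinuities of $g$ form a set of dimension at most $p$, whose closure meets $\{\delta=0\}$ in dimension less than $p$. For $x$ outside that intersection, $g$ is continuous on a half-ball at $(x,0)$, so its cluster values there form an interval. The graph of $g$ has dimension $p+1$, so its closure meets $\{\delta=0\}$ in dimension at most $p$. The interval is the fiber of this last set over $x$. It is therefore a single point for almost every $x$. □

**Lemma B2.** *Every definable $g:Z_t\to\mathbb R^d$ has a definable version $g^*$, equal to $g$ a.e., such that $g^A=g$ a.e. implies $(g^*)^A=g^*$ everywhere.*

*Proof.* Let $g^*(z)$ be the essential limit of $g$ at $z$ if this exists in $\mathbb R^d$, and zero otherwise. This function is definable, and it equals $g$ at continuity points. It depends only on the a.e. class of $g$, and $(g^A)^*=(g^*)^A$. □

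The next lemma shows that a nearly minimax estimator must be close to the James-Stein estimator at some parameter value. Its prior is of the type introduced by Kiefer and Schwartz (1965) for multivariate tests.

**Lemma B3.** *Suppose that $d\to\infty$ and $d/n\to\rho\in(0,1)$. Let $0<h<\eta$ and $\theta=h^2/(h^2+a_\rho)$. For every sequence of estimators $b$,*

$$\liminf\sup_{V\in\Theta(\eta^2)}R_V(b)\ge\mathcal R(h^2,a_\rho)+\frac1{2(a_\rho+2)}\liminf\inf_{V\in\Theta(\eta^2)}D_V(b,\theta\hat\beta_{ols}).$$

*Proof.* Put $\gamma=h/\sqrt\rho$. Draw $\omega\in\mathbb R^d$ with density proportional to $(1+\|\omega\|^2)^{-n/2}$, and set

$$\Sigma=(I+\omega\omega^T)^{-1},\qquad\beta=\gamma\omega,\qquad\sigma=1.$$

Then $\|\omega\|^2$ is a ratio of independent $\chi^2_d$ and $\chi^2_{n-d}$ variables. Hence $\|\omega\|^2\to a_\rho$ and $\beta^T\Sigma\beta\to h^2$ in probability. The event

$$\Omega=\{\|\omega\|^2\le a_\rho+1,\ \beta^T\Sigma\beta\le\eta^2\}$$

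has probability tending to one. On it, $\alpha I\preceq\Sigma\preceq I$ with $\alpha=1/(a_\rho+2)$.

The prior cancels the determinant in the likelihood, so the posterior density is proportional to $\exp\{-\|X\omega\|^2/2-\|\mathbf y-\gamma X\omega\|^2/2\}$. It is Gaussian with mean $\gamma\hat\beta_{ols}/(1+\gamma^2)$. Define

$$g=\Sigma(\theta\hat\beta_{ols}-\beta)=\theta\hat\beta_{ols}-\hat\lambda\omega,\qquad\hat\lambda=\frac{\theta\omega^T\hat\beta_{ols}+\gamma}{1+\|\omega\|^2},\qquad\lambda=\frac{\gamma(\theta a_\rho+1)}{1+a_\rho}.$$

Since $\theta=\gamma^2/(\gamma^2+1+a_\rho)$, we have $\lambda\gamma/(1+\gamma^2)=\theta$. Thus $g_0=\theta\hat\beta_{ols}-\lambda\omega$ has posterior mean zero, and $E\|g_0\|^2\le\lambda^2E\|\omega\|^2=O(1)$. Given $\omega$, the variable $\omega^T\hat\beta_{ols}$ has mean $\gamma\|\omega\|^2$ and variance $\omega^T\Sigma^{-1}\omega/(n-d-1)$. It follows that $E1_\Omega\|g-g_0\|^2\to0$.

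Let $\pi=P(\Omega\mid\mathbf y,X)>0$ and

$$v=E(1_\Omega g\mid\mathbf y,X)=E\{1_\Omega(g-g_0)-1_{\Omega^c}g_0\mid\mathbf y,X\}.$$

Then $\pi\to1$ and $\|v\|\to0$ in probability. Also $\|v\|^2/\pi\le E(1_\Omega\|g\|^2\mid\mathbf y,X)$. The right side is bounded in $L^2$, because $\|g\|\le\eta+\|\Sigma^{1/2}(\hat\beta_{ols}-\beta)\|$ on $\Omega$, and the square of the last norm is a ratio of independent $\chi^2_d$ and $\chi^2_{n-d+1}$ variables. Hence $E(\|v\|^2/\pi)\to0$.

Put $\Delta=b-\theta\hat\beta_{ols}$. The loss of $b$ exceeds that of $\theta\hat\beta_{ols}$ by $2\Delta^Tg+\Delta^T\Sigma\Delta$, and

$$E\{1_\Omega(2\Delta^Tg+\Delta^T\Sigma\Delta)\mid\mathbf y,X\}\ge2\Delta^Tv+\alpha\pi\|\Delta\|^2\ge\frac\alpha2\pi\|\Delta\|^2-\frac{2\|v\|^2}{\alpha\pi}.$$

Taking expectations and using $\Sigma\preceq I$,

$$E1_\Omega R_V(b)\ge E1_\Omega R_V(\theta\hat\beta_{ols})+\frac\alpha2E1_\Omega D_V(b,\theta\hat\beta_{ols})-o(1).$$

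The first term on the right tends to $\theta^2a_\rho+(1-\theta)^2h^2=\mathcal R(h^2,a_\rho)$. Since $V\in\Theta(\eta^2)$ on $\Omega$, the lemma follows. □

**Lemma B4.** *For $\eta>0$ and $\rho\in(0,1)$, there is $c_1=c_1(\eta,\rho)>0$ with the following property. Suppose that $d\to\infty$, $d/n\to\rho$ and $m/d^2\to\mu$. If the estimators $b$ are definable, equivariant under $\mathcal U$, and of width at most $m$, then*

$$\liminf\inf_{V\in\Theta(\eta^2)}D_V(b,\hat\beta_{ols})\ge c_1(1/2-\mu)_+.$$

*Proof.* Assume that $\mu<1/2$, and let $q=d(d-1)/2-m$, which is eventually positive. Write $\Sigma=\Lambda\Lambda^T$ with $\Lambda$ lower triangular. Since $\Lambda$ normalizes $\mathcal U$, the estimator $\sigma^{-1}\Lambda^Tb(\sigma\mathbf y,X\Lambda^T)$ satisfies the same hypotheses as $b$. We may therefore take $\Sigma=I$, $\sigma=1$ and $\|\beta\|\le\eta$. Below, the positive constants $c,C$ depend only on $\eta,\rho$, and all bounds are uniform in $b,\beta$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

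Split the sample at $t=\lfloor(n+d)/2\rfloor$ into $z=(\mathbf y_1,X_1)$ and $f=(\mathbf y_2,X_2)$, and let $S=X_1^TX_1$. The singular values of $X_1$ lie within $\sqrt d+x$ of $\sqrt t$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Thus $cnI\preceq S\preceq CnI$ outside an event of exponentially small probability, and $E\|S\|^4\le Cn^4$.

*Step 1: the estimator ignores a large subgroup.* The set $K(z)=\{A\in\mathcal U:Az\sim z\}$ is a definable subgroup. It has non-empty interior in its closure, so it is closed and is a Lie subgroup. By Fubini's theorem, for almost every $z$ we have $Az\notin\mathcal B_t$ for almost every $A\in\mathcal U$. On this set of matrices, each fiber of $A\mapsto s(Az)\in\mathbb R^m$ lies in a coset of $K(z)$. Hence $\dim K(z)\ge q$.

*Step 2: the class of the past leaves $S$ uncertain.* Let $[z]$ be a definably chosen representative of the class of $z$, and let $\hat S=E(S\mid[z])$. We show that

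$$E\|S-\hat S\|_F^2\ge cqn,\tag{6}$$

using integration by parts as in the van Trees inequality (Gill and Levit, 1995).

Write $X_1=OL^T$, where $O$ has orthonormal columns and $L$ is lower triangular with positive diagonal. Condition on $\zeta=(O,\mathrm{diag}\,L,\mathbf y_1)$, and write $E_\zeta$ for the conditional expectation. By the Bartlett decomposition, the subdiagonal entries of $L$ are conditionally Gaussian with density proportional to $e^{-Q}$, where

$$Q=\tfrac12\|L\|_F^2+\tfrac12\|\mathbf y_1-OL^T\beta\|^2.$$

The pasts with a given $\zeta$ form one orbit of $\mathcal U$, which acts by $L\mapsto AL$. Since $K(Az)=AK(z)A^{-1}$, the subgroup $L^{-1}K(z)L$ of $\mathcal U$ depends only on $\zeta$. For fixed $\zeta$, choose Frobenius-orthonormal elements $\xi_1,\dots,\xi_q$ of its Lie algebra. They are strictly lower triangular.

The flow $L\mapsto Le^{\tau\xi_j}$ preserves $[z]$, and hence $\hat S$. It also preserves Lebesgue measure on the subdiagonal entries, because it is affine with unipotent linear part. Write $\partial_j$ for differentiation along it. Then

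$$\partial_jS=L(\xi_j+\xi_j^T)L^T,\qquad\partial_j^2S=L\{\xi_j^2+2\xi_j\xi_j^T+(\xi_j^T)^2\}L^T.$$

If $\psi$ is a polynomial in $L$, and $\varphi$ is square integrable and constant along the flow, then

$$E_\zeta\{\varphi\,(\partial_j\psi-\psi\,\partial_jQ)\}=0.\tag{7}$$

Indeed, $\int\varphi(L)(\psi e^{-Q})(Le^{\tau\xi_j})\,dL$ does not depend on $\tau$. For small $\tau$, $Q(Le^{\tau\xi_j})-\frac34Q(L)$ is bounded below, so the Cauchy-Schwarz inequality justifies differentiation under the integral.

Apply (7) with $\varphi=1$ and $\psi=\langle S,\partial_jS\rangle$, and then entrywise with $\varphi=\hat S$ and $\psi=\partial_jS$. Subtracting and summing over $j$ gives

$$\sum_{j=1}^qE_\zeta\|\partial_jS\|_F^2=E_\zeta\langle S-\hat S,W\rangle,\qquad W=\sum_{j=1}^q(\partial_jQ\,\partial_jS-\partial_j^2S).\tag{8}$$

The left side is at least $2qE_\zeta\lambda_{\min}(S)^2$.

Completing the $\xi_j$ to an orthonormal basis of all $d\times d$ matrices shows that $\sum_j\xi_j\xi_j^T\preceq dI$. Consequently $\sum_j\xi_j^2$ and $\sum_j\xi_j\xi_j^T$ have Frobenius norm at most $\sqrt{dq}$, and

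$$\|W\|_F\le\|S\|\Big[\Big\{2\sum_j(\partial_jQ)^2\Big\}^{1/2}+4\sqrt{dq}\Big].$$

By (7), $E_\zeta(\partial_jQ)^2=E_\zeta\partial_j^2Q$. The function $\partial_j^2Q$ equals $\|L\xi_j\|_F^2+\|\xi_j^TL^T\beta\|^2$ plus the derivative of $Q$ along the flow generated by $\xi_j^2$. That flow also preserves Lebesgue measure, so the last term has mean zero. Therefore

$$E_\zeta(\partial_jQ)^2\le(1+\eta^2)E_\zeta\|S\|.$$

A polynomial $Y$ of degree at most two in Gaussian variables satisfies $EY^4\le81(EY^2)^2$ (Janson, 1997, Theorem 5.10). Applying this to $\partial_jQ$ gives

$$E_\zeta\|W\|_F^2\le Cq\,(E_\zeta\|S\|^4)^{1/2}(E_\zeta\|S\|+d).$$

The right side has expectation at most $Cqn^3$. Apply the Cauchy-Schwarz inequality to (8), first conditionally and then over $\zeta$. The result is

$$cqn^2\le(E\|S-\hat S\|_F^2)^{1/2}(Cqn^3)^{1/2},$$

which is (6).

*Step 3: the uncertainty affects least squares.* Given $[z]$, draw a conditionally independent copy $\tilde z$ of $z$, with $(z,\tilde z)$ independent of $f$. Let $\tilde S$ be its Gram matrix, and let $\tilde\beta_{ols}$ be computed from $(\tilde z,f)$. Almost surely $b(z,f)=b(\tilde z,f)$, and the two samples have the same law. Hence

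$$4D_V(b,\hat\beta_{ols})\ge E\|\tilde\beta_{ols}-\hat\beta_{ols}\|^2\ge E\|\Gamma\|_F^2,$$

where $\Gamma$ is the matrix multiplying the future errors in $\tilde\beta_{ols}-\hat\beta_{ols}$:

$$\begin{aligned}\Gamma&=\{(\tilde S+X_2^TX_2)^{-1}-(S+X_2^TX_2)^{-1}\}X_2^T\\&=(\tilde S+X_2^TX_2)^{-1}(S-\tilde S)S^{-1}X_2^T(I+X_2S^{-1}X_2^T)^{-1}.\end{aligned}$$

Let $\Omega_1$ be the event that $S$ and $\tilde S$ both lie between $cnI$ and $CnI$, and let $\Omega_2=\{\|X_2\|^2\le9n\}$. On their intersection,

$$\|\Gamma\|_F^2\ge cn^{-2}\|(S-\tilde S)S^{-1}X_2^T\|_F^2.$$

Both complements have exponentially small probability. By rotation invariance, $E(1_{\Omega_2}X_2^TX_2)$ is a multiple of $I$, and the multiple is at least $cn$. It follows that

$$E\|\Gamma\|_F^2\ge cn^{-3}E1_{\Omega_1}\|S-\tilde S\|_F^2=cn^{-3}\{2E\|S-\hat S\|_F^2-o(1)\}.$$

By (6), this is at least $cq/n^2-o(1)$. Since $q/n^2\to\rho^2(1/2-\mu)$, the lemma follows. □
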